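# The minimax bias of regression estimators based on differences among k residuals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Berrendero and Romo (1998) found the smallest maxbias of a regression estimator that minimizes a monotone scale of the pairwise differences of residuals. It is larger than the bound of Yohai and Zamar (1993) for scales of the residuals themselves. We determine how much of the excess can be removed by comparing $k$ residuals at a time. The errors and carriers are Gaussian, and the criterion is any stochastically nondecreasing functional of the joint distribution of the distances among $k$ residuals. The minimax bias then exceeds the Yohai–Zamar bound by a relative amount of exact order $1/k$, uniformly over contamination fractions bounded away from $1/2$. Thus no finite order closes the gap. An estimator based on ranges attains the optimal rate. As the contamination fraction $\epsilon$ tends to zero, the squared minimax bias is asymptotic to $4\sqrt2\,\epsilon$ for pairs and to $3\sqrt3\,\epsilon$ for triples.

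AMS subject classification: 62F35.

KEY WORDS AND PHRASES: Robust regression, maxbias curve, GS-estimators, minimax bias, stochastic domination.

## 1 Introduction

Consider independent observations from the model

$$y_i=\boldsymbol\theta_0'\mathbf x_i+u_i,\qquad 1\le i\le n,$$

with residuals $r_i(\boldsymbol\theta)=y_i-\boldsymbol\theta'\mathbf x_i$. We work throughout at the standard Gaussian central model $H_0$, in which $\boldsymbol\theta_0=\mathbf 0$ and $u_i\sim N(0,1)$ is independent of $\mathbf x_i\sim N(\mathbf 0,I_p)$. The data come from a member of

$$V_\epsilon=\{\bar\epsilon H_0+\epsilon\tilde H:\ \tilde H\text{ arbitrary}\},\qquad \bar\epsilon=1-\epsilon,\quad 0<\epsilon<1/2 .$$

The maxbias of a functional $\mathbf T$ is $B_{\mathbf T}(\epsilon)=\sup_{H\in V_\epsilon}\|\mathbf T(H)\|$.

Extending Martin, Yohai and Zamar (1989), Yohai and Zamar (1993) showed that a least quantile estimator is minimax among residual admissible estimators, which minimize a monotone scale of $|r_i|$. To state their bound at $H_0$, let $\varphi_\gamma$ be the $N(0,\gamma^2)$ density and $\varphi=\varphi_1$. Put $v(\gamma)=\int(\varphi-\varphi_\gamma)_+$ for $\gamma>1$. The minimax bias is

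$$B(\epsilon)=(\gamma_\epsilon^2-1)^{1/2},\qquad\text{where }\ v(\gamma_\epsilon)=\epsilon/\bar\epsilon. \tag{1}$$

Croux, Rousseeuw and Hössjer (1994) proposed using the distances $|r_i-r_j|$ instead. This improves efficiency and removes the intercept from the criterion. Berrendero and Romo (1998) solved the corresponding minimax problem, and their Table 2 shows that the minimax bias $B^*(\epsilon)$ is noticeably larger than (1). It is 0.59 against 0.49 at $\epsilon=0.05$, and 1.78 against 1.37 at $\epsilon=0.20$.

Removing the intercept does not by itself cause this loss. The length of the shortest interval containing a suitable fraction of the residuals is also free of the intercept, and its minimizer attains (1). That criterion, however, compares all the residuals at once. This suggests replacing pairs by triples, quadruples and so on, and asking how fast the loss disappears.

The same question arises when the observations come in many groups of size $k$, each with its own intercept, as in the problem of Neyman and Scott (1948). Only differences within a group are then free of the intercepts.

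Let $B_k(\epsilon)$ be the minimax bias over all monotone criteria based on the distances among $k$ residuals. Our main result is that, for each $\epsilon_0<1/2$, there are positive constants $a$ and $A$ such that

$$1+\frac ak\ \le\ \frac{B_k(\epsilon)}{B(\epsilon)}\ \le\ 1+\frac Ak\qquad\text{for all }k\ge2\text{ and }0<\epsilon\le\epsilon_0 .$$

The lower bound is the harder half. A pair that contains a remote outlier says nothing about the error scale, but a $k$-tuple that contains one may say a great deal. The criterion may also depend on events whose probability is exponentially small in $k$. We therefore need an exact stochastic comparison of the whole arrays of distances.

Later work on maxbias curves treats intercepts and non-elliptical carriers (Berrendero and Zamar, 2001) and MM- and constrained M-estimators (Berrendero, Mendes and Tyler, 2007). Quantiles of kernels of arbitrary order are classical (Serfling, 1984), but we know of no minimax bias bound for the resulting regression estimators when $k\ge3$. Estimators that use the carriers other than through the residuals can have bias below (1), as the projection estimators of Maronna and Yohai (1993) do. They are outside our class.

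Section 2 defines the class. Section 3 gives a method for proving lower bounds, and Section 4 constructs the estimators used for the upper bounds. The minimax results are in Section 5. All proofs are in the Appendix.

## 2 Admissible estimators of order k

For $x\in\mathbb R^k$, let $D(x)=(|x_i-x_j|)_{i<j}$. Let $\mathcal D_k(H,\boldsymbol\theta)$ be the distribution of $D(r_1(\boldsymbol\theta),\dots,r_k(\boldsymbol\theta))$ for $k$ independent observations from $H$.

A set of nonnegative arrays is a *lower set* if it is closed under decreasing the entries. We write $\mathcal D\preceq\mathcal D'$ if $\mathcal D(\mathcal A)\ge\mathcal D'(\mathcal A)$ for every Borel lower set $\mathcal A$. This is the usual multivariate stochastic order.

**Assumption 1** *If $\mathcal D\preceq\mathcal D'$, then $J(\mathcal D)\le J(\mathcal D')$.*

An *admissible estimator of order $k$* is a functional

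$$\mathbf T(H)=\arg\min_{\boldsymbol\theta}J(\mathcal D_k(H,\boldsymbol\theta))$$

with $J$ satisfying Assumption 1. Its bias at $H$ is the supremum of the norms of the minimizers, and is infinite if there is no minimizer. We define $B_k(\epsilon)$ as the infimum of $B_{\mathbf T}(\epsilon)$ over this class, so $J$ may be tuned to $\epsilon$. The classes are nested, and hence $B_{k+1}\le B_k$.

For $k=2$, Assumption 1 is Assumption 1(a) of Berrendero and Romo (1998). We do not impose their other conditions, so $B_2\le B^*$.

For general $k$, one may apply any monotone scale to the distribution of any kernel that is nondecreasing in the distances. Examples of such kernels are the range, the standard deviation and Gini's mean difference of the $k$ residuals. The kernel may itself be robust, such as the length of the shortest half of the tuple or the statistics of Rousseeuw and Croux (1993). Several kernels may also be combined.

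## 3 A general method to bound maxbias curves from below

We represent a remote outlier by a blank symbol $*$ and put $E=\mathbb R\cup\{*\}$. Call a Borel set $U\subset E^k$ a *test set* if it is closed under both of the following operations:

* adding the same constant to all the real coordinates;
* replacing a blank by any real number.

Given a function $q\ge0$ with $\int q\le1$, let $\nu_q$ be the distribution of $k$ independent elements of $E$, each having density $q$ on $\mathbb R$ and being blank with the remaining probability. The obvious coupling shows that

$$q\le q'\quad\Longrightarrow\quad\nu_q(U)\le\nu_{q'}(U)\ \text{ for every test set }U. \tag{2}$$

**Theorem 1** *Let $\gamma>1$. Suppose that a function $f$ satisfies $\bar\epsilon\varphi_\gamma\le f\le C\varphi_\gamma$ for some $C$, that $\int f<1$, and that*

$$\nu_f(U)\ge\nu_{\bar\epsilon\varphi}(U)\quad\text{for every test set }U\subset E^k. \tag{3}$$

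*Then $B_k(\epsilon)\ge(\gamma^2-1)^{1/2}$.*

Here $f$ describes the residuals from a wrong fit. Condition (3) says that, up to a common shift, they appear to contain as large a standard normal subsample as the residuals from the correct fit.

By (2), the choice $f=\bar\epsilon\max(\varphi,\varphi_\gamma)$ satisfies (3). This is the two-point construction that goes back to Huber (1964). Its integral is less than one exactly when $\gamma<\gamma_\epsilon$, so $B_k\ge B$.

To do better, $f$ must fall below $\bar\epsilon\varphi$ somewhere. We will put the deficit next to a crossing point of $\varphi$ and $\varphi_\gamma$, where the unknown shift lets the neighboring surplus conceal it. The deficit will have width of order $k^{-1/2}$ and depth of order $\epsilon k^{-1/2}$, which accounts for the rate $1/k$.

## 4 An example: estimators based on ranges

Let $\operatorname{rg}(x)=\max_{i<j}|x_i-x_j|$. Let $K\ge0$ be bounded, nonincreasing and upper semicontinuous on $[0,\infty)$. For independent standard normal variables $Z_1,\dots,Z_k$, put

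$$\alpha=\bar\epsilon^{\,k}\,\mathrm E\,K(\operatorname{rg}(Z_1,\dots,Z_k)).$$

Let $\mathbf T_K$ minimize the scale

$$\inf\{s>0:\ \mathrm E_H\,K(\operatorname{rg}(r_1(\boldsymbol\theta),\dots,r_k(\boldsymbol\theta))/s)\ge\alpha\}. \tag{4}$$

This estimator is admissible of order $k$, and it is regression, affine and scale equivariant. For $k=2$ it is a GS-estimator. If $K$ is the indicator of $[0,u]$, it minimizes a quantile of the range.

The densities $\varphi$ and $\varphi_\gamma$ cross at $\pm c$, where

$$c^2=c(\gamma)^2=\frac{2\log\gamma}{1-\gamma^{-2}}.$$

We also write $\Delta=\Delta(\gamma)=\bar\epsilon v(\gamma)-\epsilon$, which vanishes at $\gamma_\epsilon$.

**Theorem 2** *Let $\gamma>1$ and $K(u)=(2c(\gamma)-u)_+$. If $k\Delta(\gamma)\ge2\log\gamma$, then $B_{\mathbf T_K}(\epsilon)\le(\gamma^2-1)^{1/2}$.*

The sample criterion can be evaluated without listing the $k$-subsets. If $N(m)$ counts the residuals with $|r_i/s-m|\le c$, the average of this kernel over all $k$-subsets is $\binom nk^{-1}\int\binom{N(m)}k\,dm$. The integrand is a step function with at most $2n$ jumps.

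## 5 Minimax bias theory

**Theorem 3** *At the Gaussian central model, for each $\epsilon_0<1/2$ there are constants $0<a<A<\infty$, depending only on $\epsilon_0$, such that*

$$\Big(1+\frac ak\Big)B(\epsilon)\le B_k(\epsilon)\le\Big(1+\frac Ak\Big)B(\epsilon)$$

*for all $p\ge1$, $k\ge2$ and $0<\epsilon\le\epsilon_0$. The upper bound is achieved by an estimator of the form (4).*

In particular, $B_k(\epsilon)<B^*(\epsilon)$ for every $\epsilon\le\epsilon_0$ as soon as $k>2A/a$. For small contamination, triples already give an improvement, and we can find its exact size.

**Theorem 4** *At the Gaussian central model, for $k=2$ and $k=3$,*

$$\lim_{\epsilon\to0}\frac{B_k(\epsilon)^2}{\epsilon}=\frac{2k^{3/2}}{k-1}.$$

*These constants are approached by estimators that minimize a low quantile of the range.*

For $k=2$ those estimators are the quantile estimators of Berrendero and Romo (1998), so $B^*$ has the same limit as $B_2$. Table 1 collects the constants; the last one follows from Lemma 1. Passing from pairs to triples removes about 30% of the excess squared bias, and no admissible estimator of order three removes more.

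| Criterion based on | pairs | triples | residuals |
|---|---|---|---|
| Limit | $4\sqrt2\approx5.657$ | $3\sqrt3\approx5.196$ | $\sqrt{2\pi e}\approx4.133$ |

Table 1: Limit of the squared minimax bias divided by $\epsilon$, as $\epsilon\to0$.

We have not determined whether $k\{B_k(\epsilon)-B(\epsilon)\}$ converges, or whether the constants in Theorem 3 can be chosen independently of $\epsilon_0$.

## Appendix. Proofs

**Proof of Theorem 1**

Let $t=(\gamma^2-1)^{1/2}$ and $\eta=1-\int f>0$. Then $Q=(f-\bar\epsilon\varphi_\gamma+\eta\delta_0)/\epsilon$ is a probability distribution. Fix $0<t_1<t$ and a unit vector $\mathbf e$.

As in Berrendero and Romo (1998), we use widely dispersed leverage points. Under $\tilde H$, let

$$\mathbf x=MW\mathbf e,\qquad y=t\,\mathbf e'\mathbf x+V,$$

where $W$ is standard Cauchy, $V\sim Q$ is independent of $W$, and $M$ will be large. Put $H=\bar\epsilon H_0+\epsilon\tilde H$.

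Let $X$ be a $k$-sample of residuals at $t\mathbf e$. Its coordinates have distribution $f+\eta\delta_0$. Let $Y$ be a $k$-sample of residuals at any $\boldsymbol\theta$ with $\|\boldsymbol\theta\|\le t_1$. Its clean coordinates are $N(0,\gamma_1^2)$ with $\gamma_1\ge1$. Its outlying coordinates have the form $V_i+sW_i$, with $s\ge M(t-t_1)$.

We show that one value of $M$ gives

$$\mathrm P(D(X)\in\mathcal A)\ge\mathrm P(D(Y)\in\mathcal A) \tag{5}$$

for all such $\boldsymbol\theta$ and all lower sets $\mathcal A$. The lower set generated by a compact set is compact. By inner regularity, we may therefore take $\mathcal A$ compact and nonempty.

There is $c_1>0$ such that

$$\mathrm P\big(\min_{i<j}|Y_i-Y_j|>u\big)\ge c_1u^{-k}\qquad\text{for all }u\ge1,\ s\ge1. \tag{6}$$

To see this, choose $v_0$ with $Q[-v_0,v_0]>0$. Require that all $k$ points be outliers, with $|V_i|\le v_0$ and $2i<W_i/(u+2v_0)<2i+1$.

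Since $X$ has Gaussian tails, we can choose $R\ge1$ such that

$$\mathrm P(\operatorname{rg}X>u)\le\min(c_1u^{-k},\eta^k/2)\qquad\text{for all }u\ge R. \tag{7}$$

Next choose $M$ so large that $s\ge 2k^2R/\eta^k$. The density of an outlying coordinate of $Y$ is at most $1/(\pi s)$. Hence, with probability at least $1-\eta^k/2$, every distance in $Y$ that involves an outlier is at least $R$.

Suppose first that $\mathcal A$ contains the constant array $R$. Let $u\ge R$ be the largest constant whose array lies in $\mathcal A$. Then $D(X)\notin\mathcal A$ implies $\operatorname{rg}X>u$, while the event in (6) implies $D(Y)\notin\mathcal A$. So (5) follows from (6) and (7).

Suppose now that $\mathcal A$ does not contain the constant array $R$. For $x\in E^k$, define $D^R(x)$ like $D(x)$, with the value $R$ for every pair that involves a blank. Let $U$ consist of those $x$ for which $D^R(x')\in\mathcal A$ for some $x'$ obtained by blanking a possibly empty set of coordinates of $x$. Then $U$ is a test set, and it does not contain $(*,\dots,*)$.

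Blank the outliers of $Y$ and divide its other coordinates by $\gamma_1$. The result has distribution $\nu_{\bar\epsilon\varphi}$. It lies in $U$ whenever $D(Y)\in\mathcal A$ and all distances involving outliers are at least $R$. Thus

$$\mathrm P(D(Y)\in\mathcal A)\le\nu_{\bar\epsilon\varphi}(U)+\eta^k/2 .$$

Now blank the coordinates of $X$ that come from the atom. The result has distribution $\nu_f$. If it lies in $U$ and $\operatorname{rg}X\le R$, then $D(X)\in\mathcal A$. We also have $D(X)=0\in\mathcal A$ on the disjoint event that all coordinates come from the atom. Thus

$$\mathrm P(D(X)\in\mathcal A)\ge\nu_f(U)-\eta^k/2+\eta^k .$$

Together with (3), these inequalities prove (5).

By Assumption 1, the criterion at $t\mathbf e$ is no larger than at any $\boldsymbol\theta$ with $\|\boldsymbol\theta\|\le t_1$. So if such a $\boldsymbol\theta$ is a minimizer, $t\mathbf e$ is one too. The bias at $H$ is therefore at least $t_1$, and we let $t_1\uparrow t$. ∎

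The next lemma records some elementary estimates. The symbol $\asymp$ means that the ratio of the two sides lies between positive constants that depend only on $\epsilon_0$.

**Lemma 1** *We have $c(\gamma)>1$, $c(\gamma)\to1$ as $\gamma\downarrow1$, and $dv/d\log\gamma=2c\varphi(c)$. If $\epsilon\le\epsilon_0<1/2$, $0<h\le1$ and $\gamma=\gamma_\epsilon^{1+h}$, then*

$$c\asymp1,\qquad B(\epsilon)^2\asymp\log\gamma\asymp1-\gamma^{-2}\asymp\epsilon,\qquad\Delta\asymp h\epsilon,\qquad\frac{(\gamma^2-1)^{1/2}}{B(\epsilon)}-1\asymp h .$$

Proof:

Put $z=\log\gamma$. The assertions on $c$ follow from $c^2=2z/(1-e^{-2z})$.

In $v(\gamma)=\int_{-c}^c(\varphi-\varphi_\gamma)$ the integrand vanishes at the endpoints. Hence $dv/dz=2c\varphi_\gamma(c)=2c\varphi(c)$. This derivative is $\asymp1$ on $0<z\le2\log\gamma_{\epsilon_0}$, which gives the middle estimates.

For the last estimate, the derivative of $\log(e^{2z}-1)^{1/2}$ with respect to $\log z$ is $c^2/2\asymp1$. ∎

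The following lemma extends to ranges the argument of Lemma 2 of Berrendero and Romo (1998).

**Lemma 2** *Let $L(\gamma)$ be the expectation of $K(\operatorname{rg})$ for a $k$-sample from $\bar\epsilon\varphi_\gamma+\epsilon\delta_0$, where $\gamma>1$. If $L(\gamma)<\alpha$, then $B_{\mathbf T_K}(\epsilon)\le(\gamma^2-1)^{1/2}$.*

Proof:

Fix $H\in V_\epsilon$. The tuples without outliers show that the scale (4) is at most one at $\boldsymbol\theta=\mathbf 0$.

Let $\|\boldsymbol\theta\|^2>\gamma^2-1$ and $s=(1+\|\boldsymbol\theta\|^2)^{1/2}/\gamma>1$. After division by $s$, the clean residuals are $N(0,\gamma^2)$. Condition on which points are outliers and on their residuals. If there are outliers, replacing all their values by the value $z$ of one of them cannot increase the range.

The event that the new range is at most $u$ says that the vector of clean residuals lies in a symmetric convex set translated by $(z,\dots,z)$. By Anderson's (1955) inequality, the centered Gaussian measure of such a translate is greatest at $z=0$. Hence $\mathrm E_HK(\operatorname{rg}/s)\le L(\gamma)<\alpha$, and the scale at $\boldsymbol\theta$ is at least $s>1$.

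Finally, the set where the scale is at most $s_0$ is $\bigcap_{s>s_0}\{\boldsymbol\theta:\mathrm E_HK(\operatorname{rg}/s)\ge\alpha\}$, which is closed by Fatou's lemma. So minimizers exist, and all have norm at most $(\gamma^2-1)^{1/2}$. ∎

**Proof of Theorem 2**

Fix $c=c(\gamma)$ and put $G_s(m)=\int_{m-c}^{m+c}\varphi_s$. The quantity $(2c-\operatorname{rg}x)_+$ is the length of $\{m:\max_i|x_i-m|\le c\}$. Therefore

$$\alpha=\int[\bar\epsilon G_1(m)]^k\,dm,\qquad L(\gamma)=\int[\bar\epsilon G_\gamma(m)+\epsilon I\{|m|\le c\}]^k\,dm .$$

We claim that, for all $m$,

$$\bar\epsilon G_\gamma(m)+\epsilon I\{|m|\le c\}\le(1-\Delta)\,\bar\epsilon\,G_1(m/\gamma^2). \tag{8}$$

By symmetry we may take $m\ge0$. Since $\varphi_\gamma(c)=\varphi(c)$,

$$-G_\gamma'(m)=2\varphi(c)e^{-m^2/(2\gamma^2)}\sinh(cm/\gamma^2),$$

$$-\frac d{dm}G_1(m/\gamma^2)=2\gamma^{-2}\varphi(c)e^{-m^2/(2\gamma^4)}\sinh(cm/\gamma^2).$$

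For $0<m\le c$, the ratio of the first expression to the second is at least $\gamma^2\exp(-\gamma^{-2}\log\gamma)>1$. Hence $G_\gamma(m)\le G_1(m/\gamma^2)-v(\gamma)$ on $[0,c]$. There the left side of (8) is at most $\bar\epsilon G_1(m/\gamma^2)-\Delta$, which gives (8).

For $m>c$, the monotonicity of $\cosh$ on $[0,\infty)$ gives

$$\frac{G_\gamma(m)}{G_1(m/\gamma)}=\frac{\int_0^{c/\gamma}\varphi(z)\cosh(zm/\gamma)\,dz}{\int_0^{c}\varphi(z)\cosh(zm/\gamma)\,dz}\le\frac{G_\gamma(0)}{G_1(0)}\le1-v(\gamma)\le1-\Delta .$$

Since $G_1(m/\gamma)\le G_1(m/\gamma^2)$, (8) holds here too.

Raising (8) to the power $k$ and integrating, we get $L(\gamma)\le\gamma^2(1-\Delta)^k\alpha<\gamma^2e^{-k\Delta}\alpha\le\alpha$. Now apply Lemma 2. ∎

The lower bounds use a version of the differentiation formula of Margulis (1974) and Russo (1981). Let $x^{(i)}$ be $x$ with its $i$th coordinate blanked. For a test set $U$, define the pivotal sets

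$$U_i=\{x\in U:\ x^{(i)}\notin U\}.$$

They are invariant under common shifts. For the smooth families $q_\tau$ used below, the product rule gives

$$\frac d{d\tau}\nu_{q_\tau}(U)=\sum_{i=1}^k\int_{U_i}\frac{\partial\log q_\tau(x_i)}{\partial\tau}\,d\nu_{q_\tau}(x). \tag{9}$$

Indeed, the derivative of the distribution of one coordinate is $\dot q_\tau(z)\,dz-(\int\dot q_\tau)\delta_*$, and $I_U(x)-I_U(x^{(i)})=I_{U_i}(x)$.

The next lemma is the main step.

**Lemma 3** *For each $\epsilon_0<1/2$ there is $a_0\in(0,1]$ with the following property. For every $k\ge2$ and $\epsilon\le\epsilon_0$, some $f$ satisfies the hypotheses of Theorem 1 with $\gamma=\gamma_\epsilon^{1+a_0/k}$.*

Proof:

Constants $C$ depend only on $\epsilon_0$. We first choose $\delta>0$ small, depending only on $\epsilon_0$, and then choose $a_0$.

*Step 1: construction.* Put

$$w=k^{-1/2},\qquad\beta_+=\delta\epsilon w,\qquad\beta_0=\delta^2\beta_+,\qquad\beta_-=\delta^3\beta_+,\qquad\sigma=w\beta_- .$$

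Consider the disjoint intervals $M_j=[c-w/2,\,c-w/4]+jw$, $j\in\mathbb Z$. For $0\le\tau\le1$, define

$$\ell_\tau=\begin{cases}\tau\beta_-&\text{on }M_{-1},\\-\tau\beta_0&\text{on }M_0,\\(1+\tau)\beta_+&\text{on }M_1,\\5(j-1)\beta_+&\text{on }M_j,\ j\ge2,\\0&\text{elsewhere.}\end{cases}$$

Let

$$q_\tau=\bar\epsilon\varphi\,e^{\ell_\tau+\tau\sigma},\qquad f=\max(q_1,\bar\epsilon\varphi_\gamma).$$

We have $\ell_\tau(z)+\tau\sigma\le5\delta\epsilon(1+|z|)$. Hence $\int q_\tau\le\bar\epsilon+C\delta\epsilon\le1-\epsilon/2$ for small $\delta$. The same bound shows that $f/\varphi_\gamma$ is bounded.

*Step 2: the integral of $f$.* Write $\kappa=1-\gamma^{-2}\asymp\epsilon$, so that

$$\log(\varphi_\gamma/\varphi)(z)=\kappa(z^2-c^2)/2 .$$

For small $\delta$, this function is at least $\kappa jw/2\ge5j\beta_+\ge\ell_1$ on $M_j$ for each $j\ge1$. On $M_0$ it is at most $-\kappa w/8\le-\beta_0$. It follows that

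$$e^{-\sigma}f\le\bar\epsilon\max(\varphi,\varphi_\gamma)+\bar\epsilon\varphi\,\big[(e^{\beta_-}-1)I_{M_{-1}}-(1-e^{-\beta_0})I_{M_0}\big].$$

The first term on the right integrates to $1+\Delta$. By Lemma 1,

$$\int f\le e^\sigma\big(1+Ca_0\epsilon/k+C\beta_-w-\beta_0w/C\big).$$

Here $\beta_0w=\delta^3\epsilon/k$ and $\sigma=\beta_-w=\delta^4\epsilon/k$. Taking $a_0=\delta^4$, with $\delta$ small, gives $\int f<1$.

*Step 3: differentiation.* Fix a test set $U$, and write $\nu=\nu_{q_\tau}$ and $F=F(\tau)=\nu(U)$. Since $q_0\ge\bar\epsilon\varphi$ and $f\ge q_1$, condition (3) will follow from (2) once we show that $F'\ge0$.

Put

$$P_j=\sum_i\nu(U_i\cap\{x_i\in M_j\}).$$

The Efron–Stein (1981) inequality bounds the variance of a function of independent variables by the sum of its expected conditional variances in each variable. Since $I_U(x^{(i)})$ does not depend on $x_i$, it gives

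$$F(1-F)\le\sum_i\mathrm E\,[I_U(x)-I_U(x^{(i)})]^2=\sum_i\nu(U_i).$$

By (9), therefore,

$$F'\ge\beta_-P_{-1}-\beta_0P_0+\beta_+P_1+\sigma F(1-F). \tag{10}$$

*Step 4: shifting the sample.* Let $N_j(x)$ count the coordinates of $x$ in $M_j$. The second difference $\ell_\tau(z+w)+\ell_\tau(z-w)-2\ell_\tau(z)$ is at least $-3\beta_0$ on $M_{-1}$, at least $\beta_+$ on $M_0$, and nonnegative elsewhere.

Fix the positions of the blanks, and let $g$ be the density of $\nu$ in the remaining coordinates. Write $x\pm w$ for a common shift of these coordinates. Since $kw^2=1$,

$$\log\frac{g(x+w)\,g(x-w)}{g(x)^2}\ge-1+\beta_+N_0-3\beta_0N_{-1}.$$

Define the exceptional set

$$\mathcal W=\{3\beta_0N_{-1}>1+\beta_+N_0\}.$$

Outside $\mathcal W$, the arithmetic–geometric mean inequality gives, for small $\delta$,

$$\tfrac12\beta_-\,g(x-w)+\beta_+\,g(x+w)\ge e^{-1}(2\beta_-\beta_+)^{1/2}g(x)\ge\beta_0\,g(x).$$

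Integrate this over $(U_i\cap\{x_i\in M_0\})\setminus\mathcal W$, and sum over $i$ and over the positions of the blanks. Because $U_i$ is shift invariant, we obtain

$$\beta_0(P_0-P_{\mathcal W})\le\tfrac12\beta_-P_{-1}+\beta_+P_1,\qquad\text{where }P_{\mathcal W}=\sum_i\nu(U_i\cap\{x_i\in M_0\}\cap\mathcal W).$$

Thus (10) yields

$$F'\ge\tfrac12\beta_-P_{-1}-\beta_0P_{\mathcal W}+\sigma F(1-F). \tag{11}$$

The set $\mathcal W$ has very small probability, but $F$ or $1-F$ may be smaller still. We therefore bound $P_{\mathcal W}$ relative to each of them. Put

$$N=N_{-1},\qquad\lambda=\frac1{\epsilon w},\qquad r_0=\frac1{3\beta_0}=\frac\lambda{3\delta^3}.$$

On $\mathcal W$ we have $N>r_0$ and $N_0\le3\delta^2N$. A coordinate is blank with probability at least $\epsilon/2$, so

$$\nu(x_i\in M_j)\le(\lambda/k)\,\nu(x_i=*),\qquad j=-1,0. \tag{12}$$

Note that $\lambda\ge2$ and $\lambda\ge1/w$. We take $\delta\le1/12$ so small that

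$$\lambda^2\,2^{2\lambda-r_0}\le\delta/2\qquad\text{for all }\lambda\ge2. \tag{13}$$

*Step 5: the case $F\le1/2$.* Let $u_r=\nu(U\cap\{N=r\})$. Then

$$\sum_i\nu(x\in U,\ x_i\in M_{-1},\ N=r)=ru_r .$$

By (12), the part of this sum in which $x^{(i)}\in U$ is at most $\lambda u_{r-1}$. The rest is the contribution of $\{N=r\}$ to $P_{-1}$.

Use the weights $\omega_r=\min(1,2^{r-r_0})$, which satisfy $\omega_{r+1}\le2\omega_r$. Since $r_0\ge4\lambda$,

$$P_{-1}\ge\sum_{r\ge1}\omega_r(ru_r-\lambda u_{r-1})\ge\sum_{r\ge0}\omega_r(r-2\lambda)u_r\ge\frac12\sum_{r>r_0}ru_r-2\lambda\,2^{2\lambda-r_0}F .$$

On the other hand, $P_{\mathcal W}\le3\delta^2\sum_{r>r_0}ru_r$. Using $\delta^2\beta_0=\delta\beta_-$ and (13), we find

$$\beta_0P_{\mathcal W}\le6\delta\beta_-P_{-1}+12\delta\beta_-\lambda\,2^{2\lambda-r_0}F\le\tfrac12\beta_-P_{-1}+\tfrac12\sigma F .$$

By (11), $F'\ge0$.

*Step 6: the case $F>1/2$.* If $x\in U_i$ and $x_i\in M_0$, then $x^{(i)}\notin U$ and $N(x^{(i)})=N(x)$. So (12) gives

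$$P_{\mathcal W}\le\lambda\,\nu(U^c\cap\{N\ge r\}),\qquad r=\lceil r_0\rceil .$$

The set $U^c$ is closed under blanking. By (12), the probability that $x\in U^c$ and that $r$ specified coordinates lie in $M_{-1}$ is therefore at most $(\lambda/k)^r(1-F)$. Summing over the choices of these coordinates,

$$\nu(U^c\cap\{N\ge r\})\le\frac{\lambda^r}{r!}(1-F)\le2^{-r_0}(1-F),$$

where we used $r\ge2e\lambda$. Since $\sigma=\delta w\beta_0$, (13) gives $\beta_0P_{\mathcal W}\le\frac12\sigma(1-F)$. By (11), $F'\ge0$ in this case too. ∎

**Proof of Theorem 3**

The lower bound follows from Lemma 3, Theorem 1 and the last estimate of Lemma 1.

For the upper bound, Lemma 1 provides $A_0$, depending only on $\epsilon_0$, such that $\gamma=\gamma_\epsilon^{1+A_0/k}$ satisfies $k\Delta\ge2\log\gamma$ whenever $k\ge A_0$. Theorem 2 and Lemma 1 settle these values of $k$.

It remains to treat the finitely many $k<A_0$. For each of them it suffices to find an estimator (4) with squared maxbias at most $C\epsilon$.

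Take $K=I_{[0,u]}$. Let $R_k$ be the distribution function of the range of $k$ standard normal variables, so that $\alpha=\bar\epsilon^{\,k}R_k(u)$. Fix $u$ with $(1-\epsilon_0)^kR_k(u)>\epsilon_0^k$. As $\gamma\to\infty$, $L(\gamma)\to\epsilon^k$ uniformly in $\epsilon$. Hence a single finite $\gamma$ gives $L(\gamma)<\alpha$ for all $\epsilon\le\epsilon_0$.

Moreover, $L(\gamma)\le\bar\epsilon^{\,k}R_k(u/\gamma)+k\epsilon$ and $R_k'(u)>0$. So $\gamma=1+C\epsilon$ gives $L(\gamma)<\alpha$ for a suitable $C$ and all small $\epsilon$. Lemma 2 completes the proof. ∎

**Proof of Theorem 4**

Write $\rho_k=2k^{3/2}/(k-1)$, and let $\gamma^2=1+\rho\epsilon$ with $\rho>0$ fixed.

*Upper bound.* Take $K=I_{[0,u]}$, and put $S_k(u)=\mathrm P(\operatorname{rg}(0,Z_1,\dots,Z_{k-1})\le u)$. As $\epsilon\to0$,

$$L(\gamma)-\alpha=\epsilon\,[\,kS_k(u)-\tfrac12\rho uR_k'(u)\,]+o(\epsilon).$$

The set $\{z\in\mathbb R^{k-1}:\operatorname{rg}(0,z)\le u\}$ has volume $ku^{k-1}$. Hence $S_k(u)\sim k\{u\varphi(0)\}^{k-1}$ as $u\to0$. Also, with $\Phi$ the standard normal distribution function,

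$$uR_k'(u)=k(k-1)u\int\varphi(z)\varphi(z+u)[\Phi(z+u)-\Phi(z)]^{k-2}dz\sim k^{1/2}(k-1)\{u\varphi(0)\}^{k-1}.$$

If $\rho>\rho_k$, the coefficient of $\epsilon$ is therefore negative for a small fixed $u$. Lemma 2 then gives $B_k(\epsilon)^2\le\rho\epsilon$ for all small $\epsilon$.

*Lower bound.* Let $\rho<\rho_k$. For a small fixed $\eta>0$, put

$$f=\bar\epsilon\varphi_\gamma+(1-\eta)\epsilon\varphi_\eta,\qquad h=f-\bar\epsilon\varphi,\qquad q_\tau=\bar\epsilon\varphi+\tau h .$$

Constants may now depend on $\rho$ and $\eta$. To apply Theorem 1, only (3) needs proof.

In (9), integrate first along the direction of common shifts. It is then enough to show that

$$\int h(z+m)\prod_{l=1}^jq_\tau(z_l+m)\,dm\ge0 \tag{14}$$

for $0\le j\le k-1$ and all real $z,z_1,\dots,z_j$. For $j=0$ this holds because $\int h>0$.

Let $j\ge1$, and put $s^2=1/(k-1)$ and $b^2=1+s^2$. The function $q_\tau$ lies between $\bar q_\tau=\bar\epsilon[(1-\tau)\varphi+\tau\varphi_\gamma]$ and $(1+C\epsilon)\bar q_\tau$. As a function of $m$, the product $\prod_l\bar q_\tau(z_l+m)$ is a positive combination of normal densities with variances at least $s^2$. The negative part of $h$ is at most $(1-1/\gamma)\varphi\le C\epsilon\varphi$.

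Consequently, (14) holds if $(h-C\epsilon^2\varphi)*\varphi_s\ge0$, that is, if

$$h*\varphi_s\ge C\epsilon^2\varphi_b . \tag{15}$$

Put $\zeta=y^2/b^2$. Using $b^2/s^2=k$ and the inequality $e^x-1\ge x$, we get

$$\frac{h*\varphi_s(y)}{\epsilon\,\varphi_b(y)}\ge\frac{(1-\eta)b}{(s^2+\eta^2)^{1/2}}\,e^{-(k-1)\zeta/2}-\frac{\bar\epsilon\rho}{2b^2}\Big(1-\frac{b^2\zeta}{b^2+\rho\epsilon}\Big).$$

The first coefficient tends to $k^{1/2}$ as $\eta\to0$, whereas $\rho/(2b^2)<k^{1/2}$. Fix $\eta$ so that the first coefficient exceeds $\rho/(2b^2)$.

Since $k\le3$, we have $e^{-(k-1)\zeta/2}\ge e^{-\zeta}\ge1-\zeta$. So, for small $\epsilon$, the right side is bounded below by a positive constant on $0\le\zeta\le2$. For $\zeta>2$, its second term alone provides such a bound.

This proves (15) for small $\epsilon$, and Theorem 1 gives $B_k(\epsilon)^2\ge\rho\epsilon$. ∎
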